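# The optimal competitive ratio of deterministic definite splitting methods for sectorial linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many iteration methods for $(W+iT)x=b$ solve, at each step, a system whose matrix is a positive definite real combination of $W$ and $T$. Let $k$ be the number of such solves needed when all parameters are chosen in hindsight for the given matrix, right-hand side and tolerance. We determine how close a deterministic method can come to $k$. We assume that $W$ and $T$ are Hermitian, that the numerical range of $W+iT$ excludes the origin, and that the smallest sector containing it is known. Solves are exact, and residuals are measured in the $M^{-1}$-norm, where $M$ is the combination belonging to the bisector of the sector.

We prove that the minimal residual method preconditioned by $M$ never needs more than $\lceil\sqrt2\,k+2k^{1/3}\rceil$ steps. No deterministic method that accesses the matrix only through such solves can replace $\sqrt2$ by a smaller universal constant, however it adapts its parameters. We also find the optimal ratio for each sector angle. For every compact set of permitted parameters, the optimal deterministic ratio is the value of a minimax problem for Green functions, and a parameter sequence fixed in advance attains it.

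**MSC:** 65F10, 65F08, 65Y20

**Keywords:** Complex symmetric linear systems; Splitting iteration; Optimal parameters; Competitive ratio; Rational Krylov spaces

## 1. Introduction

We study the linear system

$$Ax\equiv(W+iT)x=b, \tag{1}$$

where $W,T\in\mathbb C^{d\times d}$ are Hermitian and the numerical range of $A$ does not contain the origin. We call such systems *sectorial*. They include the complex symmetric systems in which one of $W,T$ is positive definite, even if the other is indefinite. They also include all non-Hermitian positive definite systems.

A large family of methods reduces (1) to systems whose matrices are positive definite real combinations of $W$ and $T$. Examples are the PMHSS method with $V=W$ [2], the scale-splitting method [3], its two-step versions [4,5] and the CRI method [6]. For real $W\succ0$ and $T\succeq0$, Huang, Wang, Xu and Cui [1] proposed the following member of this family.

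**The TSP iteration method:** Given $\alpha,\omega,\delta>0$ and $x^{(0)}$, compute for $j=0,1,2,\ldots$

$$\begin{cases}x^{(j+\frac12)}=x^{(j)}+\alpha(\omega-i)(\omega W+T)^{-1}(b-Ax^{(j)}),\\ x^{(j+1)}=x^{(j+\frac12)}+\alpha(1-\delta i)(\delta T+W)^{-1}(b-Ax^{(j+\frac12)}).\end{cases}$$

They minimized an upper bound for its spectral radius and left the optimal choice of parameters open. In their experiments the best parameters are found by trial. These change with the example, with the mesh, and with the use of GMRES.

This practice raises a question about the whole family. How much can tuning gain on an individual system, and how much of that gain can a method secure by adapting its parameters as it runs? Let $k_{\rm opt}$ be the least number of solves that reaches a given tolerance when every solve may use a different matrix and all parameters are chosen in hindsight. In the language of Sleator and Tarjan [17], a method is *$\gamma$-competitive* if it always uses at most $\gamma k_{\rm opt}+O(1)$ solves. In the setting of Section 2 (exact definite solves, a known sector and the $M^{-1}$-norm), we prove the following.

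- One matrix, independent of $b$ and of the tolerance, gives a method that needs at most $\lceil\sqrt2\,k_{\rm opt}+2k_{\rm opt}^{1/3}\rceil$ steps on every sectorial system (Theorem 3.3).
- For any compact set of permitted parameters, no deterministic adaptive method has a smaller competitive ratio than the best sequence fixed in advance (Theorem 5.1).
- With unrestricted parameters, the optimal deterministic ratio for sectors of half-angle $\theta$ is an explicit number $c(\theta)\in(1,\sqrt2]$. It tends to $\sqrt2$ as $\theta\to\pi/2$ (Theorem 5.2).

The method that turns out to be optimal is classical. It is a minimal residual method preconditioned by a rotated Hermitian part; see Widlund [9] and Freund [10], and [7] for the rotation. Our contribution is the comparison with all other choices on each individual system, together with the matching lower bound.

Choosing splitting parameters amounts to choosing real poles of a rational Krylov space. A priori bounds for such spaces [11,13] are based on a set enclosing the spectrum, and adaptive pole rules are discussed in [12,13]. We know of no published determination of an optimal competitive ratio for pole selection. The instance-wise results of Amsel et al. [14] compare the Lanczos method with polynomial Krylov approximations, where no poles are chosen. The lower bounds in [15,16] concern the worst-case cost over a class, rather than the cost relative to the optimum for the same system.

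We borrow several tools:

- the resisting oracle of Nemirovsky [16];
- incomplete polynomials and weighted potential theory [19,20];
- the gap-counting argument of Christiansen, Simon and Zinchenko [21].

Section 2 defines the methods and the cost model. Section 3 proves the universal upper bound, and Section 4 constructs a hard system for any adaptive method. Section 5 derives the optimal ratios, and Section 6 contains concluding remarks.

## 2. Definite splitting methods and the bisector method

Let $\{z:|\arg z-\beta|\le\theta\}$ be the smallest sector containing the numerical range of $A$. Then $\theta<\pi/2$, and we exclude the trivial case $\theta=0$. After multiplying (1) by $e^{-i\beta}$, we may write

$$A=M+iN,\qquad M=W\cos\beta+T\sin\beta\succ0,\qquad N=T\cos\beta-W\sin\beta .$$

We denote by $\mathcal A_\theta$ the class of all such normalized systems, of any dimension, with half-angle $\theta$ and $b\neq0$. Put

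$$\|v\|=(v^*M^{-1}v)^{1/2},\qquad X=NM^{-1},\qquad \tau=\tan\theta,\qquad \Sigma=[-\tau,\tau].$$

The matrix $X$ is self-adjoint for this norm, its extreme eigenvalues are $\pm\tau$, and $A=(I+iX)M$. The positive definite real combinations of $W$ and $T$ are exactly the positive multiples of

$$P_\phi=\ell_\phi(X)M,\qquad \ell_\phi(t)=\cos\phi+t\sin\phi,\qquad \phi\in\Lambda:=\left(\theta-\tfrac\pi2,\ \tfrac\pi2-\theta\right).$$

We shall often use

$$\ell_\phi(\tan u)=\frac{\cos(u-\phi)}{\cos u},\qquad |\ell_\phi(i)|=1. \tag{2}$$

A *splitting process* with angles $\Phi=(\phi_1,\ldots,\phi_k)\in\Lambda^k$ computes

$$z_j=P_{\phi_j}^{-1}v_j,\qquad v_j\in\operatorname{span}\{b,\ Mz_l,\ Nz_l:\ l<j\},\qquad j=1,\ldots,k,$$

and returns a vector in $\operatorname{span}\{z_1,\ldots,z_k\}$. With a zero initial guess, this covers the methods of [1–6] listed above, with variable parameters and with Krylov acceleration. If $W,T,b$ are real, it also covers the real block methods of [7,8]. Define

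$$q_\Phi=\prod_{j=1}^k\ell_{\phi_j},\qquad \mathcal R_\Phi=\{p/q_\Phi:\deg p\le k\},\qquad R(\Phi)=\min_{r\in\mathcal R_\Phi,\ r(i)=1}\|r(X)b\|.$$

**Lemma 2.1.** *The smallest residual norm attainable by a splitting process with angles $\Phi$ is $R(\Phi)$. Given $\|b\|$ and a sequence $\phi_1,\phi_2,\ldots$, the values $R(\phi_1,\ldots,\phi_n)$ and iterates attaining them can be computed successively, with at most $n+1$ solves up to step $n$. Only angles from the sequence are used.*

**Proof.** By induction, every output has the form $M^{-1}(p/q_\Phi)(X)b$ with $\deg p<k$. Its residual is $r(X)b$ with $r=1-(1+it)p/q_\Phi$. These functions are exactly the $r\in\mathcal R_\Phi$ with $r(i)=1$.

Conversely, suppose that the angle $\phi$ occurs $d_\phi$ times in $\Phi$. By partial fractions, the functions $p/q_\Phi$ with $\deg p<k$ are spanned by

$$\ell_\phi^{-j}\quad(\phi\ne0,\ 1\le j\le d_\phi),\qquad t^j\quad(0\le j<d_0).$$

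The corresponding vectors $z_1,\ldots,z_k$ cost one solve each. All residuals are known linear combinations of $Mz_1,\ldots,Mz_k$ and $X^{d_0}b$. Inner products with $Mz_j$ need no solve, so the only missing entry of the Gram matrix is $\|X^{d_0}b\|^2$. It is given if $d_0=0$. Otherwise it costs one solve with $M$, which is reused at the next occurrence of the angle $0$. ■

**The minimal residual (MR) method:** Fix $\phi_1,\phi_2,\ldots\in\Lambda$ and $\varepsilon\in(0,1)$. For $n=1,2,\ldots$, compute an iterate attaining $R(\phi_1,\ldots,\phi_n)$, and stop when this value is at most $\varepsilon\|b\|$.

When all the angles are zero we call this the *bisector minimal residual (BMR) method*, and we write $R_n^{\rm B}$ for its residual norms. It needs only the factorization of $M$.

**Remark 2.1.** In the setting of [1] we have $2\beta=\arctan\mu_{\min}+\arctan\mu_{\max}$, where $\mu_{\min},\mu_{\max}$ are the extreme eigenvalues of $W^{-1}T$. The quasi-optimal parameters of [1] are $\omega^*=\cot\beta$ and $\delta^*=\tan\beta$. Thus both of their matrices are multiples of $M$, and BMR requires the same spectral information.

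Our benchmark is

$$k_{\rm opt}=k_{\rm opt}(A,b,\varepsilon)=\min\{k:\ R(\Phi)\le\varepsilon\|b\|\text{ for some }\Phi\in\Lambda^k\}.$$

It is bounded on $\mathcal A_\theta$ for each $\varepsilon$, because $|1-(1+it)\cos^2\theta|\le\sin\theta$ on $\Sigma$.

**Definition 2.2.** A *deterministic method* for $\mathcal A_\theta$ receives $b$, $\|b\|$ and $\varepsilon\in(0,1)$. It accesses the matrix only through *solves*: it chooses $\phi\in\Lambda$ and any vector $v$, and it receives $z=P_\phi^{-1}v$, $Mz$ and $Nz$. Its choices and its output may be arbitrary functions of everything received so far. On every system in $\mathcal A_\theta$ it must stop with a vector $x$ satisfying $\|b-Ax\|\le\varepsilon\|b\|$.

The method is *$\gamma$-competitive* if there is a constant $C$ such that it uses at most $\gamma k_{\rm opt}+C$ solves for all systems in $\mathcal A_\theta$ and all $\varepsilon$. Its *competitive ratio* is the infimum of such $\gamma$.

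Factorizations are free in this model, which can only favour methods that change their parameters.

## 3. Convergence analysis of the BMR method

We first compare two parameter sequences on the same system.

**Lemma 3.1.** *Let $\Phi\in\Lambda^k$ have arithmetic mean $\psi$, and let $\Psi\in\Lambda^n$ with $n\ge k$. For every polynomial $s$ with $\deg s\le n-k$ and $s(i)\ne0$,*

$$R(\Psi)\le R(\Phi)\,\max_{t\in\Sigma}\frac{\ell_\psi(t)^k\,|s(t)|}{q_\Psi(t)\,|s(i)|}. \tag{3}$$

**Proof.** Let $r$ attain $R(\Phi)$, and put $f=q_\Phi s/q_\Psi$. Then $rf/f(i)$ belongs to $\mathcal R_\Psi$ and equals $1$ at $i$. By (2), $|f(i)|=|s(i)|$. By (2) and the concavity of $\log\cos$, we also have $0<q_\Phi\le\ell_\psi^k$ on $\Sigma$. The spectral theorem gives (3). ■

**Remark 3.1.** Taking $s=1$ gives $R(\psi,\ldots,\psi)\le R(\Phi)$. So, once the residual is minimized, one suitably chosen matrix is always as good as several. In particular, the rule $\omega\delta=1$ suggested in [1], which makes the two TSP matrices proportional, loses nothing. Borwein [18] proved a related result on coalescing real poles for the exponential function.

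Next we need a polynomial with a zero of high order whose maximum lies close to that zero. By Lorentz's theorem, a polynomial of degree $n$ divisible by $x^k$ cannot attain its maximum modulus on $[0,1]$ to the left of $(k/n)^2$. Saff and Varga [19] showed that this is asymptotically sharp. The following lemma is a quantitative form of that sharpness.

**Lemma 3.2.** *Let $k\ge1$ and $n\ge\sqrt2\,k+2k^{1/3}$ be integers. There is a polynomial $Q$ of degree $n$, divisible by $x^k$ and having only real zeros, whose maximum modulus on $[0,1]$ is attained at a point $x_1\in(0,\frac12)$.*

**Proof.** Let $Q(x)=x^kC^{(2k)}_{2(n-k)}(\sqrt{1-x})$, where $C_m^{(\lambda)}$ is the Gegenbauer polynomial. It has degree $n$ and only real zeros. By [22, (4.7.11)], the function $y(u)=Q(\cos^2u)$ satisfies

$$y''+Vy=0,\qquad V(u)=4n^2-\frac{2k(2k-1)}{\cos^2u},\qquad 0\le u<\frac\pi2 .$$

Put $\eta=\frac32k^{-2/3}$ and $h=\eta/(2+2\eta)<\frac12$. On $[\frac\pi4,\frac\pi4+h]$ we have

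$$\cos^{-2}u\le\frac2{1-\sin2h}\le2(1+\eta).$$

Moreover,

$$2k^2(1+\eta)+\frac{\pi^2}4\Big(1+\frac1\eta\Big)^2\le2k^2+4.2k^{4/3}+3.4k^{2/3}+2.5\le n^2 .$$

For $k\ge2$ the last inequality follows from $n^2\ge2k^2+5.6k^{4/3}+4k^{2/3}$, and for $k=1$ it follows from $n\ge4$. Hence $V\ge(\pi/2h)^2$ on $[\frac\pi4,\frac\pi4+h]$.

If $yy'\le0$ at $\pi/4$, Sturm comparison with $\cos\big(\frac{\pi}{2h}(u-\frac\pi4)\big)$ shows that $y$ vanishes somewhere in this interval. Otherwise $|y|$ is increasing at $\pi/4$. Since $y(\pi/2)=0$, in both cases $|y|$ has a positive local maximum at some $u_1\in(\frac\pi4,\frac\pi2)$.

At this point $y'(u_1)=0$ and $V(u_1)\ge0$. Since $V'<0$ on $(0,\pi/2)$, we have $V>0$ on $[0,u_1)$. On that interval

$$\big(y^2+y'^2/V\big)'=-y'^2V'/V^2\ge0,$$

and $y'^2/V\to0$ as $u\uparrow u_1$. Therefore $|y|\le|y(u_1)|$ on $[0,u_1]$. The maximum of $|y|$ on $[0,\pi/2]$ is thus attained in $[u_1,\pi/2)$, where $0<\cos^2u<\frac12$. ■

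**Theorem 3.3.** *For every sectorial system, every $k\ge1$ and every $\Phi\in\Lambda^k$,*

$$R_n^{\rm B}\le R(\Phi)\qquad\text{whenever}\qquad n\ge\sqrt2\,k+2k^{1/3}.$$

*Consequently BMR stops after at most $\lceil\sqrt2\,k_{\rm opt}+2k_{\rm opt}^{1/3}\rceil$ steps.*

**Proof.** Let $\psi$ be the mean of $\Phi$, and take $Q$ and $x_1$ from Lemma 3.2. The polynomial

$$F(t)=Q\big(x_1(1+t\tan\psi)\big)$$

has the form $\ell_\psi^ks$ with $\deg s\le n-k$. Since $\tau|\tan\psi|<1$, the argument of $Q$ lies in $[0,1]$ for $t\in\Sigma$. Hence $|F|\le|F(0)|$ on $\Sigma$. As $F$ has no non-real zeros, $0<|F(0)|\le|F(i)|=|s(i)|$. Now apply (3) with $q_\Psi=1$. ■

**Remark 3.2.** The bound does not involve $\theta$, the dimension or any condition number. If $WT=TW$, the same proof works for residuals minimized in the Euclidean norm. In general, passing to that norm costs at most a factor $\sqrt{\kappa(M)}$ in the residual, where $\kappa$ is the spectral condition number.

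## 4. Comparison with adaptive methods

We use standard facts about Green functions and harmonic measure [23]. Let $\mathcal S$ be the family of nonempty finite unions of nondegenerate closed subintervals of $\Sigma$. For $S\in\mathcal S$, let $G_S$ be the Green function of $\overline{\mathbb C}\setminus S$ with pole at $i$, extended by zero on $S$. Let $\omega_S$ be the harmonic measure at $i$. Put

$$g_S(\phi)=G_S(-\cot\phi),\qquad g_S(0)=G_S(\infty).$$

The function $g_S$ is positive, continuous and bounded on $\Lambda$, and $g_S\ge g_\Sigma$. At the endpoints of $S$ the function $G_S$ behaves like a square root, and the density of $\omega_S$ like an inverse square root. Being analytic in the local square-root variable there, $G_S$ has bounded variation on $\Sigma$.

For real $x$ and for $\phi\in\Lambda$, the Poisson–Jensen formula and (2) give

$$\int\log|t-x|\,d\omega_S(t)=\log|i-x|+G_S(x)-g_S(0),\qquad \int\log\ell_\phi\,d\omega_S=g_S(\phi)-g_S(0). \tag{4}$$

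Thus, if $p$ has degree $l$ and real zeros $x_1,\ldots,x_l$, and $\Phi\in\Lambda^m$, then

$$\int\log\Big|\frac p{q_\Phi}\Big|\,d\omega_S=\log|p(i)|+\sum_{j=1}^lG_S(x_j)-\sum_{j=1}^mg_S(\phi_j)-(l-m)g_S(0). \tag{5}$$

The next theorem is the key step. It produces a single system on which an adaptive method is tested against all sets $S$ at once.

**Theorem 4.1.** *There are constants $C_S$, depending only on $S\in\mathcal S$ and $\theta$, with the following property. Let $\varepsilon\in(0,1)$, and consider a deterministic method whose number of solves at tolerance $\varepsilon$ is bounded on $\mathcal A_\theta$. Then there is a system in $\mathcal A_\theta$, with $M=I$, $N$ real symmetric and $b$ real, on which the angles $\phi_1,\ldots,\phi_n$ used by the method satisfy*

$$\max\Big\{k_{\rm opt}\,g_S(\psi),\ \log\frac1\varepsilon\Big\}\le\sum_{j=1}^ng_S(\phi_j)+C_S\qquad\text{for all }S\in\mathcal S,\ \psi\in\Lambda. \tag{6}$$

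**Proof.** We answer the queries as if the spectrum filled $\Sigma$ uniformly. When the method stops, we keep only the part of the operator that it has explored. Below, $C_1,\ldots,C_4$ depend only on $S$ and $\theta$.

*Step 1: construction of the system.* Let $n_0$ bound the number of solves, and put $D=3n_0+4$. We work in $\mathbb C^D\oplus\mathbb C^2$ with $M=I$, and we let $b$ be a real unit vector in the first summand. On the second summand we fix $N=\operatorname{diag}(-\tau,\tau)$. This makes the half-angle exactly $\theta$. Replies in that summand are computed directly, and we omit it from the notation.

Let $\nu$ be normalized Lebesgue measure on $\Sigma$. As the method chooses its angles, form the nested spaces

$$\mathcal R_0=\operatorname{span}\{1\},\qquad \mathcal R_j=\mathcal R_{(\phi_1,\ldots,\phi_j)}\subset L^2(\nu),\qquad \dim\mathcal R_j=j+1.$$

We build an isometry $J:\mathcal R_j\to\mathbb C^D$ that maps real functions to real vectors, starting with $J1=b$.

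On the query $(\phi_j,v_j)$, write $v_j=Jf_j+v_j^\perp$ with $f_j\in\mathcal R_{j-1}$ and $v_j^\perp\perp J\mathcal R_{j-1}$. Extend $J$ by mapping a real unit function of $\mathcal R_j\ominus\mathcal R_{j-1}$ to a real unit vector orthogonal to $J\mathcal R_{j-1}$ and to the real and imaginary parts of $v_1,\ldots,v_j$. These are at most $3j$ conditions, so the extension is possible for $j\le n_0+1$. Reply with

$$z_j=Mz_j=J\Big(\frac{f_j}{\ell_{\phi_j}}\Big)+\frac{v_j^\perp}{\cos\phi_j},\qquad Nz_j=J\Big(\frac{tf_j}{\ell_{\phi_j}}\Big).$$

Both functions in parentheses belong to $\mathcal R_j$.

After $m$ queries, let $X_m$ be the orthogonal compression to $\mathcal R_m$ of multiplication by $t$. The matrix $N=JX_mJ^*$ is real symmetric, has spectrum in $\Sigma$, and annihilates $v_1^\perp,\ldots,v_m^\perp$. It therefore reproduces all $m$ replies. So the replies always come from a system in $\mathcal A_\theta$, and the method stops after $n\le n_0$ solves with an output $x$.

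Process one further query, $(\phi_{n+1},v_{n+1})=(0,x)$. Put $m=n+1$ and $\Phi=(\phi_1,\ldots,\phi_m)$, and fix $N=JX_mJ^*$. On this system the method makes the same queries and returns $x$. The projection of its residual onto $J\mathcal R_m$ is $J\big(1-(1+it)f_m\big)$. Hence

$$\varepsilon\ge\lambda:=\min\{\|r\|_{L^2(\nu)}:\ r\in\mathcal R_m,\ r(i)=1\}. \tag{7}$$

*Step 2: a lower bound for $\varepsilon$.* Let $\pi_0,\pi_1,\ldots$ be the orthonormal polynomials for the measure $q_\Phi^{-2}d\nu$. The eigenvalues $\xi_0,\ldots,\xi_m$ of $X_m$ are the zeros of $\pi_{m+1}$. Since $|q_\Phi(i)|=1$, the Christoffel–Darboux formula gives

$$\lambda^{-2}=\sum_{j=0}^m|\pi_j(i)|^2=a_{m+1}\operatorname{Im}\big(\pi_{m+1}(i)\overline{\pi_m(i)}\big)\le\tau\,|\pi_{m+1}(i)|\,\lambda^{-1}.$$

Here $a_{m+1}\in(0,\tau]$ is the recurrence coefficient. By (7), it follows that $1/\varepsilon\le\tau|\pi_{m+1}(i)|$.

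The function $\pi_{m+1}/q_\Phi$ has norm one in $L^2(\nu)$. Jensen's inequality therefore yields

$$\int\log\Big|\frac{\pi_{m+1}}{q_\Phi}\Big|\,d\omega_S\le\frac12\int\log\frac{d\omega_S}{d\nu}\,d\omega_S=:C_1<\infty .$$

Combining these bounds with (5), we obtain

$$\log\frac1\varepsilon+\sum_{j=0}^mG_S(\xi_j)\le\sum_{j=1}^ng_S(\phi_j)+C_2. \tag{8}$$

Since $G_S\ge0$, this proves the part of (6) concerning $\log(1/\varepsilon)$.

*Step 3: an upper bound for $k_{\rm opt}$.* Fix $\psi\in\Lambda$ and $k\ge1$. The Möbius map

$$\chi(t)=\frac{t\cos\psi-\sin\psi}{\ell_\psi(t)}$$

is increasing on $\Sigma$ and fixes $i$. Put $E=S\cup\{\xi_0,\ldots,\xi_m,-\tau,\tau\}$. Let $Q$ be the real Chebyshev polynomial of degree $k$ of the set $\chi(E)$, scaled to have maximum modulus one there. Then $H=Q\circ\chi$ has the form $p/\ell_\psi^k$ with $\deg p\le k$.

By the alternation theorem, $H$ takes the values $\pm1$ alternately at $k+1$ points of $E$. For $u\in(0,\pi)$, the equation $H(t)=\cos u$ thus has exactly one solution between any two consecutive alternation points, and no other solution. Call the solutions $x_1(u),\ldots,x_k(u)$. Each component of $\Sigma\setminus E$ contains at most one of them. For all but finitely many $u$, none lies in $E\setminus S$.

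The left endpoint of a component of $\Sigma\setminus E$ is a point $\xi_j$, a point of $S$, or $-\tau$. Comparing each solution outside $S$ with the left endpoint of its component gives, for almost every $u$,

$$\sum_{l=1}^kG_S(x_l(u))\le\sum_{j=0}^mG_S(\xi_j)+C_3,\qquad C_3=G_S(-\tau)+\operatorname{Var}_\Sigma G_S. \tag{9}$$

Apply (5) to $H-\cos u$ and average over $u\in(0,\pi)$. On $S$ we have $H\in[-1,1]$, and

$$\frac1\pi\int_0^\pi\log|w-\cos u|\,du=-\log2\qquad\text{for }w\in[-1,1].$$

Using (9) and then (8), we find

$$\begin{aligned}\log\big(|H(i)|+1\big)&\ge k\,g_S(\psi)-\sum_{j=0}^mG_S(\xi_j)-C_3-\log2\\ &\ge\log\frac2\varepsilon+k\,g_S(\psi)-\sum_{j=1}^ng_S(\phi_j)-C_4,\end{aligned}$$

where we may take $C_4>0$.

Let $k$ be the least integer with $k\,g_S(\psi)\ge\sum_{j\le n}g_S(\phi_j)+C_4$. Then $|H(i)|\ge1/\varepsilon$. The function $r=H/H(i)$ satisfies $r(i)=1$ and $|r(\xi_j)|\le\varepsilon$ for all $j$. Since $b$ lies in the invariant subspace $J\mathcal R_m$, we have $\|r(X)b\|\le\varepsilon$, so $k_{\rm opt}\le k$. As $g_S$ is bounded on $\Lambda$, (6) follows. ■

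**Remark 4.1.** The hard systems are complex symmetric, and their norm is the Euclidean one. If $\theta<\pi/4$, then $e^{i\pi/4}A$ has positive definite real and imaginary parts. The lower bounds below therefore also apply within the class considered in [1].

## 5. The optimal choice of parameters

Suppose first that only angles in a nonempty compact set $\mathcal F\subset\Lambda$ are permitted, for example because only certain matrices have been factorized. The benchmark $k_{\rm opt}$ remains unrestricted. For a probability measure $\mu$ on $\mathcal F$, define

$$\Gamma(\mu)=\sup_{S\in\mathcal S,\ \psi\in\Lambda}\ \frac{g_S(\psi)}{\int g_S\,d\mu}\ \ge1 .$$

This function of $\mu$ is weakly lower semicontinuous, so it attains its minimum.

**Theorem 5.1.** *Let $0<\theta<\pi/2$, and let $\mathcal F\subset\Lambda$ be nonempty and compact.*

*(a) If $\phi_1,\phi_2,\ldots\in\mathcal F$ and $\frac1n\sum_{j\le n}\delta_{\phi_j}\to\mu$ weakly, then the MR method with these angles has competitive ratio at most $\Gamma(\mu)$.*

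*(b) Every deterministic method with angles in $\mathcal F$ has competitive ratio at least $\min_\mu\Gamma(\mu)$.*

*Hence the optimal deterministic ratio is $\min_\mu\Gamma(\mu)$, and it is attained by a sequence depending only on $\theta$ and $\mathcal F$.*

**Proof.** (a) We use the following results from [20, Theorem I.1.3 and Section III.1]. Let $w$ be positive and continuous on $\Sigma$. There is a unique probability measure $\sigma$ on $\Sigma$ minimizing

$$-\iint\log\big(|t-x|\,w(t)w(x)\big)\,d\sigma(t)\,d\sigma(x).$$

It has finite logarithmic energy. For some constant $F_w$,

$$\int\log|t-x|\,d\sigma(x)+\log w(t)=-F_w \tag{10}$$

on $S=\operatorname{supp}\sigma$ outside a polar set. The monic weighted Fekete polynomials $s_m$ of degree $m$ satisfy

$$\max_\Sigma|w^ms_m|^{1/m}\to e^{-F_w},\qquad \frac1m\log|s_m(i)|\to\int\log|i-x|\,d\sigma(x). \tag{11}$$

Fix a finite $\gamma>\Gamma(\mu)$ and put $\Delta=(\gamma-\Gamma(\mu))\int g_\Sigma\,d\mu>0$. For $\psi\in\Lambda$, define $w$ by

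$$(\gamma-1)\log w=\log\ell_\psi-\gamma\int\log\ell_\phi\,d\mu(\phi).$$

The support $S$ is compact and non-polar. Its closed neighbourhoods in $\Sigma$ belong to $\mathcal S$, and their Green functions increase to that of $S$. Therefore

$$g_S(\psi)\le\Gamma(\mu)\int g_S\,d\mu. \tag{12}$$

Formula (4) remains valid for this $S$, with $G_S(x)=0$ for $x\in S$ outside a polar set. Neither $\sigma$ nor $\omega_S$ charges polar sets. Integrating (10) against $\omega_S$ and using (4) and (12) gives

$$(\gamma-1)\Big(F_w+\int\log|i-x|\,d\sigma(x)\Big)=\gamma\int g_S\,d\mu-g_S(\psi)\ge\Delta .$$

Let $n=\lceil\gamma k\rceil$, $m=n-k$ and $q_n=\prod_{j\le n}\ell_{\phi_j}$. Since $\log\ell_\phi(t)$ is continuous on $\mathcal F\times\Sigma$, we have $\ell_\psi^k/q_n=w^me^{o(k)}$ uniformly on $\Sigma$. By (11),

$$\max_{\Sigma}\frac{\ell_\psi^k\,|s_m|}{q_n\,|s_m(i)|}\le e^{-k\Delta+o(k)}. \tag{13}$$

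It remains to make this estimate uniform in $\psi$. Round $\psi$ towards zero to an integer multiple $\psi'$ of $\Delta/(2\tau)$. For $\psi\ge0$ and $|u|\le\theta$, we have $\partial_\psi\log\cos(u-\psi)=\tan(u-\psi)\le\tau$. By (2) and symmetry, it follows that $\ell_\psi\le e^{\Delta/2}\ell_{\psi'}$ on $\Sigma$.

Only finitely many $\psi'$ occur. Applying (13) to each of them and using Lemma 3.1, we obtain $k_0$, independent of the system, such that

$$R(\phi_1,\ldots,\phi_{\lceil\gamma k\rceil})\le R(\Phi)\qquad\text{for all }k\ge k_0,\ \Phi\in\Lambda^k .$$

By Lemma 2.1, the method uses at most $\gamma\max\{k_{\rm opt},k_0\}+2$ solves.

(b) A $\gamma$-competitive method uses a bounded number of solves at each tolerance, so Theorem 4.1 applies. Let $\varepsilon\to0$. By (6), the numbers $n$ of solves on the resulting systems tend to infinity. Along a subsequence, the measures $\frac1n\sum_{j\le n}\delta_{\phi_j}$ converge weakly to some $\mu$ on $\mathcal F$.

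Insert $n\le\gamma k_{\rm opt}+C$ into (6), divide by $n$ and pass to the limit. This gives $g_S(\psi)\le\gamma\int g_S\,d\mu$ for all $S$ and $\psi$, that is, $\gamma\ge\Gamma(\mu)$.

The final assertion follows because every probability measure on $\mathcal F$ is the limit distribution of some sequence. ■

With unrestricted parameters the problem can be solved explicitly.

**Theorem 5.2.** *Let $0<\theta<\pi/2$. The smallest competitive ratio of a deterministic method for $\mathcal A_\theta$ is*

$$c(\theta)=\sup_{\substack{0<h\le\theta\\ |\psi|<\pi/2-\theta}}\ \frac{\operatorname{arcosh}\big(\cos(\theta-h-\psi)/\sin h\big)}{\operatorname{arcosh}\big(\cos(\theta-h)/\sin h\big)}, \tag{14}$$

*and it is attained by BMR. Moreover,*

$$1<c(\theta)\le\sqrt2,\qquad \lim_{\theta\to\pi/2}c(\theta)=\sqrt2 .$$

*In particular, if $\gamma<\sqrt2$, then no deterministic method is $\gamma$-competitive once $\theta$ is sufficiently close to $\pi/2$.*

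**Proof.** Let $S_h=[\tan(\theta-2h),\tau]$. The map $\chi$ from the proof of Theorem 4.1 fixes $i$, sends $-\cot\psi$ to $\infty$, and sends $\tan u$ to $\tan(u-\psi)$. For an interval $[y_1,y_2]$, the Green function between $i$ and $\infty$ equals

$$\operatorname{arcosh}\frac{|i-y_1|+|i-y_2|}{y_2-y_1}.$$

By conformal invariance,

$$g_{S_h}(\psi)=\operatorname{arcosh}\frac{\cos(\theta-h-\psi)}{\sin h},\qquad g_{-S_h}(\psi)=g_{S_h}(-\psi). \tag{15}$$

Thus $c(\theta)=\sup_{h,\psi} g_{S_h}(\psi)/g_{S_h}(0)$. Choosing $\psi=\theta-h$ small and positive shows that $c(\theta)>1$.

*Lower bound.* By (15), $g_{S_h}$ is concave on $\Lambda$. Apply (6) to $(S_h,\psi)$ and to $(-S_h,-\psi)$, and add the two inequalities:

$$2k_{\rm opt}\,g_{S_h}(\psi)\le\sum_{j=1}^n\big(g_{S_h}(\phi_j)+g_{S_h}(-\phi_j)\big)+O(1)\le2n\,g_{S_h}(0)+O(1).$$

Since $n\to\infty$ as $\varepsilon\to0$, every $\gamma$-competitive method has $\gamma\ge c(\theta)$. Theorem 3.3 then implies $c(\theta)\le\sqrt2$.

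*Upper bound.* Repeat the proof of Theorem 5.1(a) with $\mu=\delta_0$. The definition of $\Gamma(\mu)$ enters only through (12), for the support $S$ belonging to $w=\ell_\psi^{1/(\gamma-1)}$.

Let $\psi>0$. Since $-\log w$ is convex, $S$ is an interval [20, Theorem IV.1.10]. Since $w$ is strictly increasing, $S$ contains $\tau$: otherwise a translation of $\sigma$ to the right would lower the weighted energy. Hence $S=S_h$ for some $h$, and (12) holds with $c(\theta)$ in place of $\Gamma(\mu)$. The case $\psi<0$ is symmetric, and $\psi=0$ is trivial. So BMR is $\gamma$-competitive for every $\gamma>c(\theta)$.

*The limit.* Take $h=\theta/2$ and let $\psi\uparrow\pi/2-\theta$ in (14). Then

$$c(\theta)\ge\frac{\operatorname{arcosh}(1+2\cos\theta)}{\operatorname{arcosh}\big((1+\cos\theta)/\sin\theta\big)}.$$

Since $\operatorname{arcosh}(1+x)\sim\sqrt{2x}$ as $x\downarrow0$, the right-hand side tends to $\sqrt2$. ■

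**Remark 5.1.** Numerical evaluation of (14) gives $c(\pi/4)\approx1.09$ and $c(\pi/3)\approx1.20$. These values are not used in any proof.

Theorem 5.1 also identifies a situation in which the alternation used by two-step methods is the right strategy.

**Corollary 5.3.** *Suppose that only the two matrices $P_\phi$ and $P_{-\phi}$ are permitted. Then the MR method that alternates between them has the smallest competitive ratio among all deterministic methods using these matrices.*

**Proof.** The function $1/\Gamma(\mu)$ is an infimum of linear functions of $\mu$, so it is concave. It is also invariant under the reflection $\phi\mapsto-\phi$. Hence it is maximized by $\mu=\frac12(\delta_\phi+\delta_{-\phi})$, and Theorem 5.1 applies. ■

## 6. Concluding remarks

We have solved the parameter selection problem for deterministic definite splitting methods in the competitive sense. On every sectorial system, the bisector matrix with residual minimization matches any tuned process within a factor $\sqrt2$ in the number of solves, up to a term of order $k^{1/3}$. For each sector angle, no deterministic rule has a better competitive ratio. Thus the matrix called quasi-optimal in [1] is exactly optimal under this criterion. Adaptation may help on particular systems, but it cannot improve the guaranteed ratio.

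The results assume exact solves with positive definite combinations of $W$ and $T$, and they do not count the cost of finding the sector. They do not cover indefinite solves, preconditioners outside this pencil, or free products of $W$ and $T$ with arbitrary vectors. The benchmark includes methods that separate real and imaginary parts only when $W$, $T$ and $b$ are real.

The system in Theorem 4.1 depends on the choices made by the method, so the lower bound does not extend to randomized methods. Whether randomization can reduce $c(\theta)$ remains open.
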